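# Minimax rates for softmax-gated mixtures of polynomial experts with bounded coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Nguyen, Nguyen and Chamroukhi (2023) proved an oracle inequality for softmax-gated mixtures of $K$ Gaussian experts whose gate functions and means are polynomials of degree $D$ with bounded coefficients. Their penalty is proportional to the number of parameters, which is of order $KD$. We determine how far this can be lowered when the response dimension $Q$, the number $\nu$ of relevant inputs and the parameter bounds are fixed. For $N$ observations whose relevant inputs have bounded density, we replace $KD$, up to logarithmic factors, by

$$\min\Big\{K,\; D^{Q+\nu},\; N^{2/5}D^{3Q/5},\; N^{1/2}D^{(2Q-1)/4},\; N^{(2Q+1)/(2Q+3)}\Big\}.$$

For uniform inputs we prove a matching minimax lower bound for all $K$, $D$ and $N\ge3$. In particular, the union of all the models has minimax squared Hellinger risk $N^{-2/(2Q+3)}$ up to logarithms, and maximum likelihood attains this rate without a penalty. Allowing interactions in the gates changes the exponent to $2/(2Q+\nu+2)$. When the gate intercepts are free, the best division of a parameter budget for approximating the union is, up to logarithms, $K\asymp D^{Q+1/2}$.

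**Keywords:** Mixture of experts, minimax lower bound, oracle inequality, effective dimension, polynomial regression, penalized maximum likelihood.

## 1. Introduction

Our objective is to measure the statistical complexity of a mixture of experts (MoE; Jacobs et al., 1991) jointly in the number of experts and in their degree. Model selection theory for these models measures complexity by counting parameters. We show that, under the boundedness conditions used in that theory, the count can be too large by a power of the sample size, and we find the quantity that replaces it.

### 1.1. MoE models with polynomial gates and experts

**Definition of the models.** For $x\in[0,1]^P$ and $y\in\mathbb R^Q$, consider the conditional densities

$$s(y\mid x)=\sum_{k=1}^K g_k(x)\,\phi\big(y;v_k(x),\Sigma_k\big),\qquad g_k=\frac{e^{w_k}}{\sum_{l=1}^K e^{w_l}},\tag{1}$$

where $\phi$ is the Gaussian density. In the polynomial softmax-gated block-diagonal MoE (PSGaBloME) models of Nguyen et al. (2023), $w_k$ and $v_k$ are sums of univariate polynomials in the relevant inputs. The coefficient matrices of $v_k$ have prescribed ranks, and $\Sigma_k$ is block-diagonal. The coefficients and the eigenvalues of $\Sigma_k$ obey bounds that are common to the whole collection.

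**The model selection problem.** Theorem 1 of Nguyen et al. (2023) bounds the risk of the penalized maximum likelihood estimator (PMLE) by a bias term plus a remainder of order at least $KD\ln N/N$. Two questions follow. How small can the remainder be made? And, as those authors ask, should a given number of parameters be spent on few complex experts or on many simple ones?

**Motivation for a multiscale analysis.** A polynomial with bounded coefficients is $O(1/(1-x))$ on $[0,1)$, whatever its degree. Raising the degree therefore adds flexibility mainly near the faces $x_p=1$, where there are few observations. The risk is determined by this competition between flexibility and sample size.

### 1.2. Related works

Oracle inequalities with penalties proportional to the dimension are due to Cohen and Le Pennec (2011) for conditional densities, Montuelle and Le Pennec (2014) for softmax gates, and Devijver (2015) for random subcollections. The report of Montuelle et al. (2013) explicitly leaves the minimax analysis open. Lower bounds proportional to the dimension are known for one block-diagonal Gaussian (Devijver and Gallopin, 2018) and for MoE regression with linear experts (Ghosh et al., 2026).

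Jiang and Tanner (1999) and Mendes and Jiang (2012) give upper bounds for approximating and estimating smooth targets, and the latter discuss the choice between $K$ and $D$. Without covariates, compactly supported Gaussian location mixtures have a nearly parametric rate however many components they have (Ghosal and van der Vaart, 2001); see Chen and Wu (2026) for the exact order. To our knowledge, no matching bounds in $(K,D,N)$ were available for (1).

We use several established ideas:

- the small entropy of analytic functions (Kolmogorov and Tikhomirov, 1959);
- moment matching by Carathéodory's theorem (Ghosal and van der Vaart, 2001);
- Maurey's sampling method (Pisier, 1981), in the likelihood form of Li and Barron (1999) and Barron et al. (2008), with the importance weights of Langberg and Schulman (2010);
- Minty's (1962) parametrization of monotone sets, which produces here the same square root as in the approximation of convex bodies by polytopes (Dudley, 1974).

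### 1.3. Main contributions

Throughout, $Q$, the number $\nu$ of relevant inputs and the parameter bounds are fixed, while $K$, $D$, $N$ and $P\ge\nu$ are arbitrary. We define an explicit effective dimension $\Delta_N(K,D)\le K$.

Theorem 2 is an oracle inequality in which $\Delta_N$ replaces the number of parameters, up to logarithms, for designs with bounded marginal densities. Theorem 3 shows that, for uniform inputs, no estimator has worst-case risk of smaller order than $\Delta_N/N$. Corollary 4 gives the resulting minimax rates for the entire collection. Theorem 6 gives the approximation trade-off between $K$ and $D$ within the collection, when the gate intercepts are free.

**Notations.** We take $N\ge3$ and write $\Lambda=\ln N$. The positive constants $c,C$ depend only on $Q$, $\nu$ and the bounds of Section 2.1, and may change from line to line. We write $A\lesssim B$ for $A\le C\Lambda^CB$. The first coordinate vector of $\mathbb R^Q$ is $\mathbf e_1$.

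**Paper organization.** Section 2 defines the classes and their effective dimension. Section 3 states the results and Section 4 concludes. The proofs are in Appendices A to D.

## 2. Collection of models and effective dimension

### 2.1. Boundedness conditions

Fix $\nu$ inputs and label them $x_1,\dots,x_\nu$. The gate functions $w_k$ are of one of three types:

- *affine*;
- *additive*, of the form $\omega_0+\sum_{p\le\nu}\sum_{d=1}^D\omega_{pd}x_p^d$;
- *monomial*, meaning any polynomial of total degree at most $D$.

The means $v_k$ are either *affine* or *polynomial*. A polynomial mean has the form $\upsilon_0+\sum_{d=1}^D\Upsilon_dx^d$, with powers taken coordinatewise. PSGaBloME models have additive gates and polynomial means. Monomial gates are the extension treated in Appendix A of Nguyen et al. (2023).

Given the two types, let $\mathcal C(K,D)$ be the set of densities (1) with at most $K$ experts such that:

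- the non-constant coefficients of each $w_k$ lie in $[-C_\omega,C_\omega]$;
- all coefficients of each $v_k$ lie in $[-C_\Upsilon,C_\Upsilon]$;
- the eigenvalues of each $\Sigma_k$ lie in $[c_\Sigma,C_\Sigma]$.

Let $\mathcal C_b(K,D)$ be the subclass in which the gate intercepts also lie in $[-C_\omega,C_\omega]$. The value $\infty$ for $K$ or $D$ denotes the union over all finite values. We prove upper risk bounds for $\mathcal C$ and lower risk bounds for $\mathcal C_b$, so both hold under either convention on intercepts.

The pairs $Z_n=(X_n,Y_n)$, $n\le N$, are independent, and $Y_n$ has conditional density $s_0(\cdot\mid X_n)$. Every $\nu$-dimensional marginal of every $X_n$ is assumed to have density at most $C_X$.

### 2.2. Effective dimension

A vector $L\in[1,\infty)^\nu$ stands for the region where $1-x_p\asymp1/L_p$. Put $|L|=\prod_pL_p$, and define $a_p,b_p,\gamma_W,\gamma_V$ as follows.

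| Gates | $a_p$ | $\gamma_W$ |
|---|---|---|
| affine | $1$ | $0$ |
| additive | $L_p^{1/2}$ | $1/2$ |
| monomial | $\lvert L\rvert^{1/2}$ | $\nu/2$ |

| Means | $b_p$ | $\gamma_V$ |
|---|---|---|
| affine | $1$ | $0$ |
| polynomial | $L_p$ | $Q$ |

Set $\gamma=\gamma_W+\gamma_V$, $b=\max_pb_p$, and

$$n_L=\frac N{|L|},\qquad G_L=\prod_pa_p,\qquad E_L=b^QG_L,\qquad F_L=b^Q\prod_p(a_p\vee b_p).$$

Informally, the region contains $n_L$ observations, and the gates can divide it into $G_L$ pieces. It has room for $E_L$ nearly disjoint experts, and experts with crossing means can resolve $F_L$ locations. Note that $G_L\le E_L\le F_L$ and $E_L\le|L|^\gamma$. The *effective dimension* is

$$\Delta_N(K,D)=\max_{L\in[1,D]^\nu,\ |L|\le N}\ \min\big\{K,\ n_L,\ \sqrt{n_LE_L},\ F_L\big\}\in[1,N].\tag{2}$$

**Proposition 1.** *If $D\ge N^{1/(1+\gamma)}$, then $\Delta_N(K,D)=K\wedge N^{\gamma/(1+\gamma)}$. For additive gates and polynomial means, and for all $K$ and $D$,*

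$$\Delta_N(K,D)=\min\Big\{K,\ D^{Q+\nu},\ N^{2/5}D^{3Q/5},\ N^{1/2}D^{(2Q-1)/4},\ N^{(2Q+1)/(2Q+3)}\Big\}.\tag{3}$$

## 3. Main theoretical results

### 3.1. Loss functions and estimator

Divergences between conditional densities are integrated against $\bar\mu$, the average law of $X_1,\dots,X_N$. We use the Kullback–Leibler divergence $\mathrm{KL}$, together with

$$\mathrm d^2(s,t)=\iint(\sqrt s-\sqrt t)^2\,dy\,d\bar\mu,\qquad \mathrm{JKL}_\rho(s,t)=\tfrac1\rho\,\mathrm{KL}\big(s,(1-\rho)s+\rho t\big).$$

Since $\mathrm{KL}\ge\mathrm d^2$ and $|\sqrt s-\sqrt{(1-\rho)s+\rho t}|\ge\frac\rho2|\sqrt s-\sqrt t|$, we have $\mathrm{JKL}_\rho\ge\frac\rho4\mathrm d^2$.

Let $(\mathcal S_m)_{m\in\mathcal M}$ be a countable collection in which each $\mathcal S_m$ is contained in a class $\mathcal C(K_m,D_m)$, on a set of $\nu$ inputs that may depend on $m$. This allows all rank and block constraints. Let $\widetilde{\mathcal M}\subset\mathcal M$ be possibly random. An $\eta$-PMLE is an estimator $\hat s\in\mathcal S_{\hat m}$, with $\hat m\in\widetilde{\mathcal M}$, that minimizes $-\sum_n\ln s(Y_n\mid X_n)+\mathrm{pen}(m)$ to within $\eta$ over $m\in\widetilde{\mathcal M}$ and $s\in\mathcal S_m$.

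### 3.2. Oracle inequality

**Theorem 2.** *Assume the conditions of Section 2.1, and let $\rho\in(0,1)$ and $C_1>1$. Fix $\bar s_m\in\mathcal S_m$ with $\bar s_m\ge e^{-\tau}s_0$, and weights $\xi_m\ge0$ with $\sum_me^{-\xi_m}\le\Xi$, where $\Xi\ge1$. There is a constant $\kappa$, depending only on $\rho,C_1,Q,\nu$ and the bounds of Section 2.1, such that if*

$$\mathrm{pen}(m)\ge\kappa\big[\Delta_N(K_m,D_m)\,\Lambda^C+(1\vee\tau)\xi_m\big]\quad\text{for all }m,$$

*then every $\eta$-PMLE satisfies*

$$\mathbb E\,\mathrm{JKL}_\rho(s_0,\hat s)\le C_1\,\mathbb E\inf_{m\in\widetilde{\mathcal M}}\Big\{\mathrm{KL}(s_0,\bar s_m)+\frac{2\,\mathrm{pen}(m)}N\Big\}+\kappa\,\frac{\Lambda\ln(NP)+(1\vee\tau)(1+\ln\Xi)+\eta}N.$$

*If $\widetilde{\mathcal M}$ is deterministic, the assumptions and terms involving $\tau$, $\xi_m$ and $\Xi$ can be deleted.*

### 3.3. Minimax lower bound

**Theorem 3.** *Let the inputs be uniform on $[0,1]^P$. For all $K,D\in\{1,2,\dots,\infty\}$ and $N\ge3$,*

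$$\inf_{\hat s}\ \sup_{s_0\in\mathcal C_b(K,D)}\mathbb E\,\mathrm d^2(s_0,\hat s)\ \ge\ c\,\frac{\Delta_N(K,D)}N,$$

*where the infimum is over all estimators. The bound persists if every $\Sigma_k$ equals $c_\Sigma I$ and every coefficient matrix $\Upsilon_d$ has rank at most two.*

Applying Theorem 2 to a collection with one model, where the penalty plays no role, gives the matching upper bound.

**Corollary 4.** *For uniform inputs, the minimax risk over $\mathcal C(K,D)$ or $\mathcal C_b(K,D)$ under the loss $\mathrm d^2$ lies between $c\Delta_N/N$ and $C\Lambda^C\Delta_N/N$. Any estimator that maximizes the unpenalized log-likelihood over the class to within $1$ attains the upper bound. For $K=D=\infty$, the risk is $N^{-1/(1+\gamma)}$ up to logarithms:*

| | affine gates | additive gates | monomial gates |
|---|---|---|---|
| affine means | $N^{-1}$ | $N^{-2/3}$ | $N^{-2/(\nu+2)}$ |
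| polynomial means | $N^{-1/(Q+1)}$ | $N^{-2/(2Q+3)}$ | $N^{-2/(2Q+\nu+2)}$ |

**Remark 5.** For PSGaBloME models with $Q=\nu=1$, formula (3) reduces to $\min\{K,D^2,N^{1/2}D^{1/4},N^{3/5}\}$. At $K\asymp N^{3/5}$ and $D\asymp N^{2/5}$, the bound based on the parameter count does not tend to zero, whereas the minimax risk is $N^{-2/5}$ up to logarithms.

The union of all the models can be estimated because it is not dense. On $[0,1/2]^\nu$, all its members are Lipschitz maps from $x$ to $L^1(dy)$ with a common constant. Thus the appeal to universal approximation in Remark 2 of Nguyen et al. (2023) requires the parameter bounds to grow.

### 3.4. Few complex experts or many simple experts

**Theorem 6.** *Let the inputs be uniform and the means polynomial. For finite $K$ and $D$, put $R=D\wedge K^{1/\gamma}$. Then*

$$\frac c{R\,(\ln3R)^C}\ \le\ \sup_{s\in\mathcal C(\infty,\infty)}\ \inf_{t\in\mathcal C(K,D)}\mathrm d^2(s,t)\ \le\ \frac{C(\ln3R)^C}R.$$

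Keeping either $K$ or $D$ bounded therefore leaves a worst-case error that does not vanish. For PSGaBloME models with free gate intercepts and a budget $KD\asymp\mathsf p$, the best error is $\mathsf p^{-2/(2Q+3)}$ up to logarithms. It is attained at $K\asymp D^{Q+1/2}$.

**Main challenges in the proofs.** The softmax denominator couples arbitrarily many experts, so the class is not the convex hull of a fixed dictionary. We handle this by showing that the locations and gradients of the non-negligible gates form a nearly monotone set. For the lower bound, a polynomial perturbation cannot be confined to one region, and the experts must overlap heavily. We therefore construct an exactly linear subfamily, for which it suffices to bound the information matrix from below.

## 4. Conclusion and perspectives

For fixed $Q$, $\nu$ and parameter bounds, the number of parameters in the oracle inequality can be replaced by $\Delta_N(K,D)$ up to logarithms. For uniform inputs, no smaller order is possible on $\mathcal C(K,D)$.

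Our constants and logarithmic exponents depend on $Q$ and $\nu$, so the results do not quantify the gains from rank and block constraints when these dimensions grow. The exact logarithmic factors remain open, as do sharp bounds when the gate and mean degrees grow at different rates. We have not addressed the computation of the estimator.

## References

A. R. Barron, C. Huang, J. Li and X. Luo. The MDL principle, penalized likelihoods, and statistical risk. *Festschrift in Honor of Jorma Rissanen*, 2008.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

J. Chen and Y. Wu. Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.

S. Cohen and E. Le Pennec. Conditional density estimation by penalized likelihood model selection and applications. INRIA report, 2011.

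E. Devijver. Finite mixture regression: a sparse variable selection by model selection for clustering. *Electron. J. Stat.*, 9, 2015.

E. Devijver and M. Gallopin. Block-diagonal covariance selection for high-dimensional Gaussian graphical models. *J. Amer. Statist. Assoc.*, 113, 2018.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29, 2001.

S. Ghosh, H. Nguyen and A. Rinaldo. Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

R. A. Jacobs, M. I. Jordan, S. J. Nowlan and G. E. Hinton. Adaptive mixtures of local experts. *Neural Comput.*, 3, 1991.

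W. Jiang and M. A. Tanner. Hierarchical mixtures-of-experts for exponential family regression models: approximation and maximum likelihood estimation. *Ann. Statist.*, 27, 1999.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

J. Q. Li and A. R. Barron. Mixture density estimation. *NIPS*, 1999.

E. F. Mendes and W. Jiang. On convergence rates of mixtures of polynomial experts. *Neural Comput.*, 24, 2012.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

L. Montuelle and E. Le Pennec. Mixture of Gaussian regressions model with logistic weights, a penalized maximum likelihood approach. *Electron. J. Stat.*, 8, 2014.

L. Montuelle, E. Le Pennec and S. X. Cohen. Gaussian mixture regression model with logistic weights, a penalized maximum likelihood approach. arXiv:1304.2696, 2013.

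T. Nguyen, D. N. Nguyen, H. D. Nguyen and F. Chamroukhi. A non-asymptotic theory for model selection in high-dimensional mixture of experts via joint rank and variable selection. Preprint, 2023.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

## Appendix A. Proof of Theorem 2

**Sketch of the proof.** We replace each density by a random element of a finite set whose logarithm is larger on average. A union bound over that set controls the likelihood on the whole class. The set is supplied by the following lemma, proved in Appendix B. The symbol $\mathbf E$ denotes expectation over this auxiliary randomness, and $\Delta=\Delta_N(K,D)$.

**Lemma 7.** *There are a finite set $\mathcal T$ of nonnegative integrable functions on $[0,1)^\nu\times\mathbb R^Q$ and a function $\chi\ge0$ on $[0,1)^\nu$ with*

$$\ln\operatorname{card}\mathcal T\lesssim\Delta,\qquad\int\big(e^{\chi/(2Q\Lambda)}-1\big)\,dx\lesssim\Delta/N,$$

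*such that every $s\in\mathcal C(K,D)$ admits a random $t\in\mathcal T$ satisfying*

$$\mathbf E\ln(A+t)\ge\ln(A+s)-\chi\quad\text{pointwise, for all }A>0,\tag{4}$$

$$\iint(\mathbf Et-s)_+\,dy\,dx\lesssim\Delta/N.\tag{5}$$

### A.1. A deviation inequality for the likelihood

**Lemma 8.** *Let $\rho,\alpha\in(0,1)$ and $\ell\ge0$. With probability at least $1-2e^{-\ell}$, every $s\in\mathcal C(K,D)$ satisfies*

$$\sum_n\ln\frac s{s_0}(Z_n)\le-(1-\alpha)N\,\mathrm{JKL}_\rho(s_0,s)+C_{\rho,\alpha}\big(\Delta\Lambda^C+\Lambda\ell\big).$$

**Proof.** Let $P_0$ be the average law of the $Z_n$. Write $\|t\|=\iint t\,dy\,d\bar\mu$ and $f_t=\ln(1-\rho+\rho t/s_0)$. Put $\beta=\alpha(1-\rho)$ and

$$\psi(v)=e^v-1-v=v^2\int_0^1(1-u)e^{uv}\,du.$$

The integral form gives $\psi(\beta v)\le\beta^2\psi(v)/(1-\rho)$ for $v\ge\ln(1-\rho)$. Moreover, $P_0\psi(f_t)\le\rho(\|t\|-1)-P_0f_t$. Hence

$$P_0(e^{\beta f_t}-1)\le\beta\big[(1-\alpha)P_0f_t+\alpha\rho(\|t\|-1)\big].$$

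By Chernoff's inequality and a union bound, with probability at least $1-e^{-\ell}$, all $t\in\mathcal T$ satisfy

$$\sum_nf_t(Z_n)\le N\big[(1-\alpha)P_0f_t+\alpha\rho(\|t\|-1)\big]+\frac{\ln\operatorname{card}\mathcal T+\ell}\beta.\tag{6}$$

Chernoff's inequality also gives $\sum_n\chi(X_n)\le C\Delta\Lambda^C+2Q\Lambda\ell$ with probability at least $1-e^{-\ell}$.

Given $s$, average (6) over its random $t$. By (4) with $A=(1-\rho)s_0/\rho$, the left side becomes at least $\sum_nf_s(Z_n)-\sum_n\chi(X_n)$. On the right side, concavity gives

$$\mathbf EP_0f_t\le P_0f_{\mathbf Et}\le P_0f_s+\tfrac\rho{1-\rho}\|(\mathbf Et-s)_+\|,\qquad \mathbf E\|t\|-1\le\|(\mathbf Et-s)_+\|.$$

The last norm is $\lesssim\Delta/N$ by (5) and the bound on the design density. To finish, use $P_0f_s=-\rho\,\mathrm{JKL}_\rho(s_0,s)$ and $f_s\ge\rho\ln(s/s_0)$. ∎

### A.2. Completion of the proof

Choose $\alpha$ with $(1+\alpha)/(1-\alpha)=C_1$. By (2), $\Delta_N(K,D)=K\wedge\Delta_N(\infty,D)$, and this does not depend on $D$ once $D\ge N$. Each $\mathcal S_m$ is therefore contained in a class of effective dimension at most $\Delta_N(K_m,D_m)$ that is either $\mathcal C(K,\infty)$ with $K\le N$, or $\mathcal C(\infty,D)$ with $D\in\{1,\dots,N,\infty\}$.

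Counting the choices of inputs, there are at most $(2N+1)P^\nu$ such classes. Apply Lemma 8 to all of them. For $\kappa$ large enough, we obtain a random variable $\mathcal Z\ge0$ with $\mathbb E\mathcal Z\le C_{\rho,\alpha}\Lambda\ln(NP)$ such that

$$(1-\alpha)N\,\mathrm{JKL}_\rho(s_0,\hat s)\le\sum_n\ln\frac{s_0}{\hat s}(Z_n)+\mathrm{pen}(\hat m)+\mathcal Z.$$

The definition of $\hat s$ then gives, for every $m\in\widetilde{\mathcal M}$,

$$(1-\alpha)N\,\mathrm{JKL}_\rho(s_0,\hat s)\le\sum_n\ln\frac{s_0}{\bar s_m}(Z_n)+\mathrm{pen}(m)+\eta+\mathcal Z.\tag{7}$$

If $\widetilde{\mathcal M}$ is deterministic, taking expectations finishes the proof.

Otherwise, let $v=\ln(\bar s_m/s_0)\ge-\tau$ and $\beta=\alpha/(2+\tau)$. The inequality $e^{-u}\ge(2-u)/(2+u)$, valid for $u\ge0$, implies $v^2\le(2+\tau)\psi(v)$. We also have $\psi(-\beta v)\le\beta^2v^2$, because $-\beta v\le1$, and $P_0\psi(v)\le\mathrm{KL}(s_0,\bar s_m)$. Thus

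$$P_0(e^{-\beta v}-1)\le\beta(1+\alpha)\,\mathrm{KL}(s_0,\bar s_m).$$

With probability at least $1-e^{-\ell}$, simultaneously for all $m$, the sum in (7) is therefore at most

$$(1+\alpha)N\,\mathrm{KL}(s_0,\bar s_m)+(\xi_m+\ln\Xi+\ell)/\beta.$$

Bound $\xi_m/\beta$ by $\mathrm{pen}(m)$, minimize over $m\in\widetilde{\mathcal M}$, and integrate over $\ell$. ∎

## Appendix B. Proof of Lemma 7

### B.1. Dyadic cells

Let $\bar D$ be the largest power of two not exceeding $D$. For powers of two $L<\bar D$, put $I_L=[1-1/L,\,1-1/(2L))$, and put $I_{\bar D}=[1-1/\bar D,\,1)$. When $D=\infty$ there is no last interval. Every complex $z$ within $1/(4L)$ of $I_L$ satisfies

$$\sum_{d=0}^D|z|^d\le4L.\tag{8}$$

Indeed, $|z|\le1-1/(4L)$ when $L<\bar D$. When $L=\bar D$, the sum has at most $2L$ terms, each at most $e^{1/2}$.

A *cell* is a product $I_L=\prod_pI_{L_p}$. It has volume at most $1/|L|$, and $\prod_p(1-x_p)\le1/|L|$ on it. At most $C\Lambda^\nu$ cells have $|L|\le N$. For $\varepsilon\le1$, the set $\{\prod_p(1-x_p)\le\varepsilon\}$ has volume $\varepsilon\sum_{j<\nu}\ln^j(1/\varepsilon)/j!$. Consequently,

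$$\text{for }\varepsilon\ge1/N,\text{ the cells with }|L|\ge1/\varepsilon\text{ have total volume }\lesssim\varepsilon.\tag{9}$$

Use the coordinates $L_px_p$ on a cell. By (8) and Cauchy's estimates, the gate functions and means satisfy

$$|\partial_pw|\le Ca_p^2,\qquad|\partial_p\partial_qw|\le Ca_pa_q,\qquad|v|\le Cb,\qquad|\partial_pv|\le Cb_p\tag{10}$$

on the coordinatewise complex $1/8$-neighbourhood of the cell. In particular, on the cell every expert density is at most

$$u(y)=C\exp\{-(|y|-Cb)_+^2/(2C_\Sigma)\},\qquad\text{and}\qquad\int(u+\sqrt u)\,dy\le Cb^Q.$$

We use the following classical fact, for $T\ge1$.

**(H)** Consider the real functions on a box in $\mathbb R^j$ with sides at most $1$ that extend holomorphically to its $1/8$-neighbourhood with modulus at most $1$. They lie within $e^{-T}$, in supremum norm, of one linear space of dimension at most $CT^j$. They also have an $e^{-T}$-net of log-cardinality at most $CT^{j+1}$.

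To see this, cut the box into boxes of side at most $1/16$. On each, the Taylor terms of total degree $d$ at the centre are bounded by $4^{-d}$. Truncate at degree $CT$, and round the coefficients to obtain the net.

**Rounding the experts.** Until Section B.4, fix a cell with $|L|\le N$ and put $\delta=N^{-2(Q+\nu+2)}$. The Gaussian density is Lipschitz in $(v,\Sigma)$ for the supremum norm. By (8) and (H), the pairs consisting of a gate function without intercept and an expert density therefore have a $\delta$-net $\mathcal N$, made of such pairs, with $\ln\operatorname{card}\mathcal N\le C\Lambda^{\nu+1}$.

Given $s\in\mathcal C(K,D)$, move each pair to the net while keeping its gate intercept. Then merge identical pairs by adding their exponentiated intercepts. The resulting density $s'=\sum_kg_k\phi_k$ has at most $K\wedge\operatorname{card}\mathcal N$ experts, and

$$|s-s'|\le C(\delta\wedge u).\tag{11}$$

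Take $T=C\Lambda^{\nu+1}$, with the constant large enough that $e^{-T}\operatorname{card}\mathcal N$ is a sufficiently small multiple of $\delta$.

### B.2. Counting the active gates

Use the coordinates $z_p=a_pL_px_p$, and cut the cell into boxes with sides between $1/4$ and $1$. In each box, group the experts of $s'$ according to the unit lattice cube that contains $\nabla_zw_k$ at the centre of the box. A pair (box, group) is *active* if $g_k(z)\ge e^{-T}$ for some $k$ in the group and some $z$ in the box.

**Lemma 9.** *At most $CG_LT^{\nu/2}$ pairs are active.*

**Proof.** By (10), $|\partial_{z_p}w_k|\le Ca_p$ and $\|\nabla_z^2w_k\|\le C_0$ for a constant $C_0$. Choose a witness $(z,k)$ for each active pair and put

$$\zeta=\nabla w_k(z)+(C_0+1)z.$$

These points occupy at most $CG_L$ unit cubes.

Two witnesses $(z,k)$ and $(z',k')$ satisfy $w_k(z)\ge w_{k'}(z)-T$ and $w_{k'}(z')\ge w_k(z')-T$. Add these inequalities, expanding $w_k$ at $z$ and $w_{k'}$ at $z'$. This gives

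$$\langle\nabla w_k(z)-\nabla w_{k'}(z'),\,z-z'\rangle\ge-2T-C_0|z-z'|^2,$$

or equivalently $\langle\zeta-\zeta',z-z'\rangle\ge|z-z'|^2-2T$.

If $\zeta$ and $\zeta'$ lie in the same unit cube, it follows that $|z-z'|\le\sqrt\nu+\sqrt{2T}$. Each such cube is thus associated with at most $CT^{\nu/2}$ boxes. The cube and the box together determine the gradient at the centre of the box up to $O(1)$, which leaves $O(1)$ possible groups. ∎

### B.3. Reducing the number of experts

**Lemma 10.** *The following hold on the cell.*

*(a) $\sum_k\sup g_k\le\bar m:=CG_LT^{\nu/2}$. The same bound holds for the gates of $s$.*

*(b) There are weights $\lambda'_k\ge0$, of which $\lesssim G_L$ are nonzero, with $|\sum_k\lambda'_kg_k-1|\le\delta$.*

*(c) There are weights $\lambda_k\ge0$, of which $\lesssim F_L$ are nonzero, with $|\sum_k\lambda_kg_k-1|\le\delta$ and $|\sum_k\lambda_kg_k\phi_k-s'|\le\delta$.*

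**Proof.** Fix a box with centre $z_0$ and a group with a representative $k_0$. For $k$ in the group, write

$$g_k=c_k\,g_{k_0}\,h_k,\qquad h_k=\exp\{(w_k-w_{k_0})-(w_k-w_{k_0})(z_0)\},$$

where $c_k>0$ is a constant. The gradient of $w_k-w_{k_0}$ at $z_0$ is bounded, and so is its Hessian by (10). Hence $1/C\le|h_k|\le C$ on the complex $1/8$-neighbourhood of the box. In particular, $c_kg_{k_0}\le C$ on the box.

(a) On the box, $g_k\le g_k/\sum_lg_l\le Cc_k/\sum_lc_l$, with the sums taken over the group. Each active pair therefore contributes at most $C$ to the sum of the suprema. Experts belonging to no active pair contribute at most $e^{-T}\operatorname{card}\mathcal N\le1$ in total. Lemma 9 gives the bound for $s'$. It extends to $s$ because rounding changes each gate by a factor of at most $e^{2\delta}$, and merging only adds proportional functions.

(b) On an active pair, (H) applied to $h_k$ places $g_k$ within $Ce^{-T}$ of $g_{k_0}$ times a space of dimension $CT^\nu$. On an inactive pair, approximate $g_k$ by zero. Thus every $g_k$ is within $Ce^{-T}$ of an element $\tilde g_k$ of a single space of dimension $\lesssim G_L$.

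By Carathéodory's theorem for cones, $\sum_k(1,\tilde g_k)=\sum_k\lambda'_k(1,\tilde g_k)$ for nonnegative weights of which $\lesssim G_L$ are nonzero. The first coordinate gives $\sum_k\lambda'_k\le\operatorname{card}\mathcal N$. The error is therefore at most $Ce^{-T}\operatorname{card}\mathcal N\le\delta$.

(c) Cut each box into at most $C\prod_p(a_p\vee b_p)/G_L$ smaller boxes, with sides at most $1$ in the coordinates $(a_p\vee b_p)L_px_p$. Cover $\{|y|\le C(b+\sqrt T)\}$ by $\lesssim b^Q$ unit cubes. Outside that set, $\phi_k\le Ce^{-T}$.

On the $1/8$-neighbourhood of the product of a smaller box and a cube, (10) shows that $y-v_k$ has bounded imaginary part. Hence $h_k\phi_k$ is holomorphic and bounded there. By (H) and Lemma 9, every $g_k\phi_k$ is within $Ce^{-T}$ of an element $\tilde f_k$ of a single space of dimension $\lesssim F_L$. Apply Carathéodory's theorem to the vectors $(1,\tilde g_k,\tilde f_k)$ as in (b). ∎

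**Rounding the weights.** For $d\lesssim N$, let $\mathcal R_d$ consist of the ratios

$$\frac{\sum_{i\le d}\lambda_ie^{w_i}\phi_i}{\sum_{i\le d}\lambda'_ie^{w_i}},\qquad(w_i,\phi_i)\in\mathcal N,\quad\lambda_i,\lambda'_i\ge0,\quad\max_i\lambda'_i=1,$$

for which $\sum_i\lambda_ie^{w_i}\le2\bar m\sum_i\lambda'_ie^{w_i}$ on the cell. Since $|w_i|\le CN$, the denominator is at least $e^{-CN}$ and all weights are at most $e^{CN}$.

Set to zero the weights below $e^{-C'N}$, with $C'$ large, and round the others down to integer powers of $e^\delta$. This changes the ratio by at most $C\bar m\delta u$ and leaves $O(N/\delta)$ possible values for each weight. The rounded ratios thus form a set of log-cardinality $\lesssim d$.

Both this error and the error in (11) are bounded by

$$e(y):=C\bar m\sqrt{\delta u(y)},\qquad\text{and}\qquad\int e\,dy\le C/N.\tag{12}$$

The integral bound uses $b\le N$, $G_L\le N^{\nu/2}$ and the choice of $\delta$.

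### B.4. Construction of the finite set

We define $t$ cell by cell, and let $\mathcal T$ contain all combinations of its possible restrictions.

**Cells with $n_L\le\Delta$.** Put $t=u/\int u$ and $\chi=\ln\int u\ge0$. Then (4) holds because $s\le u$. By (9), the union $\mathcal U$ of these cells has volume $\lesssim\Delta/N$, which bounds their contribution to (5).

Since $e^\chi\le C\prod_p(1-x_p)^{-Q}$, Hölder's inequality gives

$$\int_{\mathcal U}e^{\chi/(2Q\Lambda)}\,dx\le\operatorname{vol}(\mathcal U)^{1-1/\Lambda}\Big(C\int\prod_p(1-x_p)^{-1/2}dx\Big)^{1/\Lambda}\lesssim\frac\Delta N,$$

where we used $N^{1/\Lambda}=\exp(1)$.

**Cells with $n_L>\Delta$.** Put $\chi=0$. These cells have $|L|\le N$, so there are $\lesssim1$ of them. By (2), one of $K$, $F_L$ and $\sqrt{n_LE_L}$ is at most $\Delta$.

If $K\le\Delta$, then $s'\in\mathcal R_K$. If $F_L\le\Delta$, then by Lemma 10(c) the ratio $\sum_k\lambda_kg_k\phi_k/\sum_k\lambda_kg_k$ is within $C(\delta\wedge u)$ of $s'$, and it belongs to $\mathcal R_d$ with $d\lesssim\Delta$. In both cases there is a rounded ratio $r$ with $|s-r|\le2e$, after adjusting the constant in (12). Take $t=r+2e$, so that $0\le t-s\le4e$.

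Suppose finally that $\sqrt{n_LE_L}\le\Delta$. Then $E_L<n_L$, and so $G_L\le E_L\le\Delta$. Put $m_k=\sup g_k$, $m=\sum_km_k$ and $j=\lceil\Delta\rceil$. Draw $k_1,\dots,k_j$ independently with probabilities $m_k/m$, and set

$$\tilde s=\frac1j\sum_{i=1}^j\frac m{m_{k_i}}\,g_{k_i}\phi_{k_i}.$$

The summands have mean $s'$ and lie in $[0,\bar mu]$. Dividing $\tilde s$ by the sum in Lemma 10(b) gives an element of $\mathcal R_d$ with $d\lesssim\Delta$. Hence some rounded ratio $r$ satisfies $|\tilde s-r|\le e$. Take

$$t=r+2e+\bar mu/j.$$

To check (4), let $S$ be a sum of independent $[0,1]$-valued variables with $\mathbf ES=\mu$, and let $A>0$. Then

$$\mathbf E\frac1{A+1+S}=\int_0^1z^A\,\mathbf Ez^S\,dz\le\int_0^1e^{-(A+\mu)(1-z)}\,dz\le\frac1{A+\mu}.$$

Jensen's inequality gives $\mathbf E\ln(A+1+S)\ge\ln(A+\mu)$. Applying this to $S=j\tilde s/(\bar mu)$ and rescaling, we obtain

$$\mathbf E\ln(A+t)\ge\mathbf E\ln(A+e+\bar mu/j+\tilde s)\ge\ln(A+e+s')\ge\ln(A+s).$$

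Moreover, $\mathbf Et-s\le4e+\bar mu/j$. The contribution of the cell to (5) is therefore

$$\lesssim\frac1N+\frac{E_L}{|L|\Delta}=\frac1N+\frac{n_LE_L}{N\Delta}\le\frac{2\Delta}N.$$

In each of the three cases, the possible restrictions of $t$ form a set of log-cardinality $\lesssim\Delta$. Summing over the cells proves Lemma 7. ∎

## Appendix C. Proof of Theorem 3

Put $\Delta=\Delta_N(K,D)$. If $\Delta<2$, the usual two-point bound for the intercept of a single Gaussian expert gives $c/N$. Suppose that $\Delta\ge2$.

Take a maximizer $L$ in (2), ordered so that $L_1$ is its largest coordinate, and replace each $L_p$ by $1\vee\lfloor L_p/(\nu+1)\rfloor$. This changes $n_L$, $E_L$ and $F_L$ by bounded factors, so

$$\min\{n_L,\sqrt{n_LE_L},F_L\}\ge c\Delta.\tag{13}$$

**Step 1: A linear subfamily.** Let $\epsilon=\min\{1/10,\ C_\omega/(4\nu+4),\ C_\Upsilon/2\}$, and define

$$r_p=x_p^{L_p},\qquad h_p=\frac1{L_p}\sum_{d=0}^{L_p-1}x_p^d,\qquad I=\{x:\ r_p\ge1/2\text{ for all }p\}.$$

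The box $I$ has volume at most $1/|L|$. On it,

$$\tfrac12\le h_p\le1,\qquad r_p'\le L_p,\qquad\tfrac14L_p\le(r_ph_p)'\le2L_p.\tag{14}$$

Choose positive integers

$$A_p\le a_p,\qquad B\le1+\epsilon b,\qquad M_p\le1+\frac{\epsilon b_p}{16\pi A_p},\tag{15}$$

and put $A=\prod_pA_p$, $M=\prod_pM_p$ and $k=AB^QM$. Consider the $k$ triples of integer vectors $(i,j,l)$ with $0\le i_p<A_p$, $j\in\{0,\dots,B-1\}^Q$ and $0\le l_p<M_p$. Writing $c_p=\frac12+i_p/(2A_p)$, define

$$w_i=\epsilon\sum_pA_p^2H_p\,(2c_pr_p-c_p^2),\qquad v_{jl}=h_1\,j+16\pi\,\mathbf e_1\sum_pl_pA_p\,r_ph_p.$$

Here $H_p=h_p$ for additive gates and $H_p=\prod_qh_q$ for monomial gates. For affine gates there is only one $i$, and we take $w_i=0$. For affine means, (15) forces $B=M=1$, so that $v_{jl}=0$.

For $\theta\in[-\epsilon,\epsilon]^k$, attach two experts to each triple. Their gate functions are $w_i+\ln(1\pm\theta_{ijl})$, their means are $v_{jl}\pm\epsilon\mathbf e_1$, and their covariance is $c_\Sigma I$.

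These experts are admissible. Their degrees are at most $D$ by the choice of $L$. The mean coefficients are at most $2\epsilon$ in absolute value, and each coefficient matrix has its columns in the span of $j$ and $\mathbf e_1$. The gate coefficients are at most $(2\nu+2)\epsilon\le C_\omega/2$, so one may also normalize one gate function to zero. The resulting density $s_\theta$ thus belongs to $\mathcal C_b(K,D)$ whenever $2k\le K$.

The softmax denominator does not depend on $\theta$. Writing $s_\circ$ for the density at $\theta=0$, we therefore have

$$s_\theta=s_\circ+\sum_{i,j,l}\theta_{ijl}f_{ijl},\qquad f_{ijl}(x,y)=\frac{\pi_i(x)}{B^QM}\,\varphi\big(y-v_{jl}(x)\big),$$

where

$$\pi_i=\frac{e^{w_i}}{\sum_{i'}e^{w_{i'}}},\qquad\varphi=\tfrac12\big[\phi(\cdot\,;\epsilon\mathbf e_1,c_\Sigma I)-\phi(\cdot\,;-\epsilon\mathbf e_1,c_\Sigma I)\big].$$

We have $|s_\theta/s_\circ-1|\le\epsilon$ everywhere. On $I$, the offsets $h_1j$ lie on a lattice of spacing at least $1/2$, so $s_\circ\le CB^{-Q}$.

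Let $I^{(i)}=\{x:\ c_p\le r_p<c_p+1/(2A_p)\text{ for all }p\}$. These boxes are disjoint subsets of $I$. For non-affine gates, completing the square shows that $\pi_i$ is proportional to

$$\prod_p\exp\{-\epsilon H_pA_p^2(r_p-c_p)^2\}.$$

Since $2^{-\nu}\le H_p\le1$ on $I$, the sum of these terms over $i$ is bounded, and the $i$th term is bounded below on $I^{(i)}$. Thus $\pi_i\ge c$ on $I^{(i)}$. For affine gates, $\pi_i=1$.

**Step 2: Crossing experts are linearly independent.** We claim that, for every $i$ and all real $\theta_{jl}$,

$$\int_{I^{(i)}}\int\Big|\sum_{j,l}\theta_{jl}\,\varphi\big(y-v_{jl}(x)\big)\Big|^2dy\,dx\ge\frac c{A|L|}\sum_{j,l}\theta_{jl}^2.\tag{16}$$

The Fourier transform of $\varphi$ at $\xi$ has modulus $|\sin(\epsilon\xi_1)|\,e^{-c_\Sigma|\xi|^2/2}$, which is bounded below on $[1,2+4\pi]^Q$. Apply Plancherel's identity in $y$, and keep only the frequencies $\xi=\zeta/h_1$ with $\zeta\in[1,1+2\pi]^Q$. The left side of (16) is then at least

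$$c\int_{[1,1+2\pi]^Q}\int_{I^{(i)}}\Big|\sum_l\Theta_l(\zeta)\,e^{-\mathrm i\langle l,\vartheta\rangle}\Big|^2dx\,d\zeta,$$

where

$$\Theta_l(\zeta)=\sum_j\theta_{jl}e^{-\mathrm i\langle j,\zeta\rangle},\qquad\vartheta_p=16\pi\zeta_1A_p\,r_ph_p/h_1.$$

By (14), the $p$th side of $I^{(i)}$ has length at least $1/(2A_pL_p)$. For fixed $x_1$ and $p\ge2$, the phase $\vartheta_p$ increases with $x_p$, has derivative at most $CA_pL_p$, and sweeps an interval of length at least $2\pi$. The same holds for $\vartheta_1=16\pi\zeta_1A_1r_1$ as a function of $x_1$.

Apply Parseval's identity first in $\vartheta_2,\dots,\vartheta_\nu$ and then in $\vartheta_1$. The inner integral is at least $c(A|L|)^{-1}\sum_l|\Theta_l(\zeta)|^2$. Parseval's identity in $\zeta$ now gives (16).

**Step 3: The information matrix has many large eigenvalues.** Let $\Gamma$ be the Gram matrix of the $f_{ijl}$ in $L^2(s_\circ^{-1}dx\,dy)$ over the whole domain. Define

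$$\mathsf T:\mathbb R^k\to L^2(I\times\mathbb R^Q),\qquad\mathsf T\theta=B^{Q/2}\sum\theta_{ijl}f_{ijl}.$$

The bound on $s_\circ$ gives $\Gamma\succeq c\,\mathsf T^*\mathsf T$. Put $\lambda=1/(|L|Mk)$, and let $\sigma_1,\dots,\sigma_k$ be the singular values of $\mathsf T$. Since $\sum_i\pi_i^2\le1$,

$$\sum_q\sigma_q^2\le\frac CM\operatorname{vol}(I)\le Ck\lambda.$$

Consider the block of $\mathsf T$ that maps the coordinates with first index $i$ to $L^2(I^{(i)}\times\mathbb R^Q)$. By (16) and $\pi_i\ge c$, all its $B^QM$ singular values are at least $c\sqrt\lambda$. Deleting off-diagonal blocks does not increase the nuclear norm, so $\sum_q\sigma_q\ge ck\sqrt\lambda$.

By the Cauchy–Schwarz inequality, these two bounds force a fixed proportion of the $\sigma_q$ to exceed $c\sqrt\lambda/2$. Hence $\Gamma$ has at least $ck$ eigenvalues larger than $c\lambda$.

**Step 4: The risk bound.** Since $|s_\theta/s_\circ-1|\le1/10$, the Fisher information of one observation is at most $2\Gamma$, and

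$$\mathrm d^2(s_\theta,s_{\theta'})\ge\tfrac15(\theta-\theta')^\top\Gamma(\theta-\theta').$$

Given an estimator $\hat s$, let $s_{\hat\theta}$ be a nearest member of the family. Then $\mathrm d(s_{\hat\theta},s_\theta)\le2\,\mathrm d(\hat s,s_\theta)$.

Give the coordinates of $\theta$ independent priors with density $\epsilon^{-1}\cos^2(\pi\theta/2\epsilon)$ on $[-\epsilon,\epsilon]$. Each has Fisher information $\pi^2/\epsilon^2$. The van Trees inequality (Gill and Levit, 1995) gives, for every unit vector $z$,

$$\mathbb E\langle z,\hat\theta-\theta\rangle^2\ge\big(2Nz^\top\Gamma z+\pi^2/\epsilon^2\big)^{-1}.$$

Apply this to the eigenvectors of $\Gamma$, whose eigenvalues we denote by $\lambda_q$. The Bayes risk satisfies

$$\mathbb E\,\mathrm d^2(\hat s,s_\theta)\ge\frac1{20}\sum_q\frac{\lambda_q}{2N\lambda_q+\pi^2/\epsilon^2}\ge ck\Big(\lambda\wedge\frac1N\Big)=\frac cN\Big(\frac{n_L}M\wedge k\Big).\tag{17}$$

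**Step 5: Choice of the integers.** Start with all the integers in (15) equal to $1$. Raise them one unit at a time to their largest allowed values: first the $A_p$, then $B$, then the $M_p$. Each step multiplies $k$ by at most $2^Q$. Before any $M_p$ is raised we have $AB^Q\ge cE_L$, and at the end we have $k\ge cF_L$.

Stop at the last stage with $k\le\Delta/2$. Then $2k\le K$, and $k\ge c\Delta$ by (13). If $M=1$, then $n_L/M\ge c\Delta$ by (13). If $M>1$, then $M\le C\Delta/E_L$, and so $n_L/M\ge cn_LE_L/\Delta\ge c\Delta$. In both cases, (17) proves the theorem. ∎

## Appendix D. Remaining proofs

### D.1. Proof of Proposition 1

It suffices to take $K=\infty$. Put $L_*=N^{1/(1+\gamma)}$. If $|L|\ge L_*$, then $n_L\le L_*^\gamma$. If $|L|\le L_*$ and the means are affine, then $F_L=E_L\le L_*^\gamma$. If $|L|\le L_*$ and the means are polynomial, then $\gamma\ge1$ and $n_LE_L\le N|L|^{\gamma-1}\le L_*^{2\gamma}$. The value $L_*^\gamma$ is attained at $L=(L_*,1,\dots,1)$. This proves the first assertion, and shows that the last term of (3) is an upper bound.

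For additive gates and polynomial means, $n_LE_L=Nb^Q|L|^{-1/2}$ and $F_L=b^Q|L|$, where $b\le D$ and $b\le|L|\le b^\nu$. The other upper bounds in (3) follow from

$$F_L\le D^{Q+\nu},\qquad(n_LE_L)^{2/5}F_L^{1/5}=N^{2/5}b^{3Q/5},\qquad n_LE_L\le Nb^{Q-1/2}.$$

It remains to attain one of them when $D<L_*$. Take $b=D$, and let $|L|$ be the point of $[D,D^\nu]$ nearest to $(N/D^Q)^{2/5}$.

If $(N/D^Q)^{2/5}\ge D$, then $F_L^2\le n_LE_L\le n_LF_L$. The minimum in (2) is then $F_L$, which equals the second or third term of (3). Otherwise $|L|=D$, and we have $E_L\le n_L$ and $n_LE_L\le F_L^2$. The minimum is then $\sqrt{n_LE_L}$, which is the fourth term. ∎

### D.2. Proof of Theorem 6

**Upper bound.** Use the cells of Appendix B for infinite degree, with $N=\lceil3R\rceil$. Call a cell *good* if $|L|\le R/(8\Lambda)$. By (9), the other cells have total volume $\lesssim1/R$. Their contribution to $\mathrm d^2$ is thus $\lesssim1/R$, and we may assume that some cell is good.

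Let $s\in\mathcal C(\infty,\infty)$. On a good cell, deleting all monomials of degree above $D$ changes each gate function and each mean by at most

$$C(\max_px_p)^{D/2}\prod_p(1-\sqrt{x_p})^{-1}\le C|L|\,e^{-D/(4|L|)}\le C/R.$$

This changes $s(\cdot\mid x)$ by at most $C/R$ in $L^1$, and hence in squared Hellinger distance. We may therefore assume that $s=\sum_kg_k\phi_k$ has degree at most $D$.

Let $p_k$ be the average, over the good cells, of $\sup_{I_L}g_k/\sum_l\sup_{I_L}g_l$. By Lemma 10(a), $g_k/p_k\lesssim G_L$ on each good cell. Draw $k_1,\dots,k_K$ independently from $(p_k)$, and put

$$\tilde s=\frac1K\sum_{i=1}^K\frac{g_{k_i}\phi_{k_i}}{p_{k_i}}.$$

Then $\mathbf E\tilde s=s$, and on a good cell the variance of $\tilde s$ is $\lesssim G_Lus/K$. For $x$ in that cell,

$$\mathbf E\int(\sqrt{\tilde s}-\sqrt s)^2\,dy\le\int\frac{\operatorname{Var}\tilde s}s\,dy\lesssim\frac{E_L}K\le\frac{|L|^\gamma}K.$$

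The normalized density $t=\tilde s/\int\tilde s\,dy$ belongs to $\mathcal C(K,D)$, with gate functions $w_{k_i}-\ln p_{k_i}$. Normalizing at most doubles the Hellinger distance. Since $\gamma\ge1$, integration over the good cells contributes $\lesssim R^{\gamma-1}/K\le1/R$ to $\mathbf E\,\mathrm d^2(s,t)$. Some realization of $t$ therefore satisfies the upper bound.

**Lower bound.** Let $\varepsilon$ denote the quantity in the theorem. Every mean in $\mathcal C(K,D)$ has first coordinate at most $C_\Upsilon(1+\nu D)$. Consider one expert with mean $C_\Upsilon\mathbf e_1\sum_{d=1}^{D'}x_1^d$, where $D'$ is a large constant multiple of $D$. The first coordinate of this mean is at least $C_\Upsilon D'/2$ when $x_1\ge1-1/(2D')$. For those $x$, a half-space in $y$ separates this expert from every member of $\mathcal C(K,D)$ by a fixed total variation distance. Hence $\varepsilon\ge c/D$.

Next, let $N\ge K\vee3$. Use (11) and the rounded ratios from $\mathcal R_K$ on the cells with $|L|\le N$, and use (9) for the others. This shows that $\mathcal C(K,\infty)$ has a net of log-cardinality $\lesssim K$ and $L^1$-radius $\lesssim1/N$. At the cost of doubling the radius, the net consists of densities.

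Birgé (2006) constructs, for any finite set $\mathcal F$ of densities and $N$ i.i.d. observations from any density $s_0$, an estimator with

$$\mathbb E\,\mathrm d^2(s_0,\hat s)\le C\Big(\min_{f\in\mathcal F}\mathrm d^2(s_0,f)+\frac{1+\ln\operatorname{card}\mathcal F}N\Big).$$

Applied to our net, it has risk at most $C(\varepsilon+K\Lambda^C/N)$ throughout $\mathcal C(\infty,\infty)$. Theorem 3 and Proposition 1 then give

$$cN^{-1/(1+\gamma)}\le C\varepsilon+CK\Lambda^C/N.$$

Choose $N$ so that $N^{\gamma/(1+\gamma)}$ is a sufficiently large constant multiple of $K(\ln3K)^C$. The last term is then at most half of the left side, and so $\varepsilon\ge cK^{-1/\gamma}(\ln3K)^{-C}$. Together with $\varepsilon\ge c/D$, this proves the lower bound. ∎
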